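# A Sharp Continuity Condition in the Limit Theorem for Kernel Estimators of the Mode

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a smooth density on $\mathbb R^d$, bandwidths of the kind used by Eddy (1982), and bounded kernels whose mean-square increments have exact order $|h|^{2-\alpha}$, $0\le\alpha<2$, and which satisfy moment and tail conditions. For $d+\alpha\ge2$, an explicit condition on a modulus of continuity $\omega$ is necessary and sufficient for the normalized density estimate near the mode to have a continuous Gaussian limit for every such kernel with modulus $\omega$. Jumps are allowed. The critical moduli are powers of $1/\log\log(1/r)$ if $d+\alpha>2$, and powers of $1/\log^*(1/r)$ if $d+\alpha=2$. In particular, Eddy's theorem fails at $\alpha=1$ without a further hypothesis. When the condition holds and the mode is unique and nondegenerate, the limit law of the mode estimator is derived. For $d=1$ and $0<\alpha<1$ its logarithmic tail constant is computed.

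## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$, and let $\theta$ be a point where $f$ is largest. Given a kernel $K$ and a bandwidth $a_n$, the mode $\theta$ is estimated by a maximizer $\theta_n$ of

$$f_n(t)=\frac1{na_n^d}\sum_{i=1}^nK\Big(\frac{t-X_i}{a_n}\Big).$$

For $d=1$ and smooth kernels, Parzen (1962) proves that $\theta_n$ is asymptotically normal; Eddy (1980) and Romano (1988) weaken his conditions. For the uniform kernel, Chernoff (1964) obtains the location of the maximum of Brownian motion minus a parabola.

Eddy (1982, Theorem 2.1) joins these cases. He takes $d=1$ and a kernel with finitely many jumps whose mean-square increments have order $|h|^{2-\alpha}$, $0\le\alpha\le1$. His theorem states that $f_n$, rescaled about $\theta$, converges weakly to a Gaussian process with parabolic mean. For $0<\alpha<1$ he leaves the convergence of $\theta_n$ open and treats the tail of the limit heuristically.

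Later work obtains tightness from entropy conditions. Kim and Pollard (1990) use manageable classes. Seo and Otsu (2018) allow shrinking bandwidths and assume a power bound on the mean square of local suprema. Arias-Castro and Zheng (2020) treat piecewise Hölder functions in a related shift problem. When entropy is estimated from a modulus of continuity $(\log 1/r)^{-\gamma}$, the general central limit theorems of Jain and Marcus (1975) and Ossiander (1987) require $\gamma>1/2$. In the opposite direction, Hahn (1977) determines which second-moment bounds on increments suffice by themselves for a general process on $[0,1]$, and constructs counterexamples for the others.

The aim here is to find exactly how much continuity the kernel needs, in every dimension and for every $0\le\alpha<2$. The answer, Theorem 2.1, is far below the logarithmic scale. For instance, $1/\log\log(1/r)$ always suffices. The reason is that a single shift can bring only a bounded number of observations onto the narrow spikes of $K$ belonging to one long range of scales. Conversely, one observation per range can actually be captured. This gives necessity, and a counterexample to Eddy's theorem at $\alpha=1$. Section 3 treats $\theta_n$ itself.

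## 2. Weak Convergence of the Local Process

Write $|x|$ for the maximum norm, $B(x,r)$ for the closed cube of radius $r$ about $x$, and $\Delta_hK(x)=K(x+h)-K(x)$. Fix an integer $p\ge2$ and $0\le\alpha<2$, and put $H=1-\alpha/2$.

A *kernel of index $\alpha$* is a bounded Borel function $K$ with $\int(1+|x|^p)|K|<\infty$, $\int K=1$ and vanishing moments of orders $1,\dots,p-1$, such that for every $t\ne0$

$$V(t)=\lim_{\delta\downarrow0}\delta^{-2H}\|\Delta_{\delta t}K\|_2^2\in(0,\infty),\qquad 
\lim_{A\to\infty}\limsup_{\delta\downarrow0}\delta^{-2H}\int_{|x|>A}(\Delta_{\delta t}K)^2=0. \tag{2.1}$$

For $\alpha=0$, (2.1) says exactly that $K$ has a weak gradient in $L^2$. Define

$$b_n=(na_n^{d+2-\alpha})^{-1/(2+\alpha)},\qquad Z_n(t)=b_n^{-2}[f_n(\theta+b_nt)-f_n(\theta)].$$

The bandwidths are to satisfy

$$na_n^{d+4}\to\infty,\qquad a_n^p/b_n\to\beta\in[0,\infty). \tag{2.2}$$

The limit process will be

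$$Z(t)=Y(t)+\beta\,\mu\cdot t+\tfrac12t^{\mathsf T}D^2f(\theta)t,\qquad 
\mu=\frac{(-1)^p}{p!}\int K(x)\,(x\cdot\nabla)^p\nabla f(\theta)\,dx .$$

Here $Y$ is a continuous centered Gaussian process with $Y(0)=0$ and $E[Y(s)-Y(t)]^2=f(\theta)V(s-t)$. For $d=1$ these are Eddy's bandwidths and limit, with his constant $c=1$ and the sign of the linear term corrected. The notation $Z_n\xrightarrow{W}Z$ means weak convergence in the uniform norm on every cube, with outer probabilities where necessary.

A *modulus* is a positive nondecreasing function $\omega$ on $(0,\infty)$ such that $\omega(0+)=0$ and $\omega(r)/r$ is nonincreasing. Let $\operatorname{osc}_rg(x)$ be the oscillation of $g$ on the open cube of radius $r$ about $x$. Let $\mathscr K(\alpha,\omega)$ be the class of kernels of index $\alpha$ which can be written $K=K^c+K^s$, where for some $C,\eta>0$

$$|K^c(x)-K^c(y)|\le C\omega(|x-y|),\qquad \int\operatorname{osc}_rK^s\le Cr^\eta\quad(r\le1). \tag{2.3}$$

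The part $K^s$ may be, for example, a function of bounded variation on the line, the indicator of a bounded convex set, or a compactly supported Hölder function. Let $\mathscr K_0(\alpha,\omega)$ consist of the members of $\mathscr K(\alpha,\omega)$ with compact support.

Finally, define

$$\rho_0=\tfrac12,\qquad 
\rho_{k+1}=\begin{cases}\rho_k^2,&d+\alpha>2,\\ 2^{-1/\rho_k},&d+\alpha\le2,\end{cases}
\qquad \Omega(m)=\sum_{0\le k\le m}\omega(\rho_k).$$

**Theorem 2.1.** *Suppose that $f$ has bounded continuous derivatives up to order $p+1$ and that (2.2) holds.*

*(i) Let $d+\alpha\ge2$. Then $Z_n\xrightarrow{W}Z$ for every $K\in\mathscr K_0(\alpha,\omega)$ if and only if*

$$\Omega(na_n^d)=o(na_n^db_n^2). \tag{2.4}$$

*(ii) Let $d+\alpha\ge2$. Then $Z_n\xrightarrow{W}Z$ for every $K\in\mathscr K(\alpha,\omega)$ if and only if*

$$\Omega(n)=o(na_n^db_n^2). \tag{2.5}$$

*(iii) In the remaining case $d=1$, $\alpha<1$, the convergence holds for every right-continuous kernel of index $\alpha$.*

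Part (iii) is essentially the valid part of Eddy's theorem, and is included for completeness.

*Proof.* Drop the subscripts on $a_n$ and $b_n$, and put

$$\lambda=na^d,\qquad \delta=b/a,\qquad N=\lambda b^2.$$

Then $\delta^{2+\alpha}=1/(na^{d+4})$, $N^2=\lambda\delta^{2H}$ and $N=a^{-2}\delta^{-\alpha}$. By (2.2), $a$ is bounded by a negative power of $n$ for large $n$. Hence, for some $\varepsilon>0$ and all large $n$,

$$n^\varepsilon\le N\le\lambda\le n,\qquad n^{-1/2}\le b\le\delta\to0. \tag{2.6}$$

Below, $C$ and $c$ denote positive constants independent of $n$. Applying (2.1) in the coordinate directions, and using $K\in L^2$, gives

$$\|\Delta_hK\|_2\le C|h|^H\quad\text{for all }h. \tag{2.7}$$

Let $m_n=\lambda$ in case (i) and $m_n=n$ otherwise. In case (iii), (2.7) and the embedding $B^H_{2,\infty}(\mathbb R)\subset C^{H-1/2}(\mathbb R)$ show that $K$ has modulus $r^{H-1/2}$, for which $\Omega$ is bounded. For sufficiency one may therefore assume, in all three cases, that (2.3) holds and $\Omega(m_n)=o(N)$.

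The variables $U_i=(X_i-\theta)/a$ have density $a^df(\theta+au)$. Put

$$S_n(u)=\sum_iK(u-U_i),\qquad \bar S_n=S_n-ES_n,$$

$$W_n(t)=Z_n(t)-EZ_n(t)=N^{-1}[\bar S_n(\delta t)-\bar S_n(0)].$$

*Step 1. The mean.* Let $\bar f=Ef_n=\int K(x)f(\cdot-ax)\,dx$. Then $\bar f\to f$ and $D^2\bar f\to D^2f$ uniformly. Since $\nabla f(\theta)=0$, Taylor's formula and dominated convergence give $\nabla\bar f(\theta)=a^p(\mu+o(1))$. Thus, for some $\vartheta=\vartheta_{n,t}\in[0,1]$,

$$EZ_n(t)=(\beta\mu+o(1))\cdot t+\tfrac12t^{\mathsf T}D^2\bar f(\theta+\vartheta bt)\,t. \tag{2.8}$$

This tends to $EZ(t)$ uniformly on cubes.

*Step 2. Finite-dimensional distributions.* A change of variable gives

$$\frac n{N^2}E[K(\delta s-U_1)-K(\delta t-U_1)]^2
=\delta^{-2H}\int(\Delta_{\delta(s-t)}K(x))^2f(\theta+bt-ax)\,dx .$$

By (2.7) this is at most $C|s-t|^{2H}$ for all $s,t$. By (2.1) it tends to $f(\theta)V(s-t)$ for fixed $s\ne t$. It exceeds $\operatorname{Var}[W_n(s)-W_n(t)]$ by $n^{-1}[EZ_n(s)-EZ_n(t)]^2$, which tends to zero. So the covariances converge. The independent summands of $W_n$ are bounded by $C/N\to0$, and Lindeberg's theorem yields the finite-dimensional distributions of $Y$. Kolmogorov's criterion provides a continuous version of $Y$.

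*Step 3. Oscillation over very short distances.* Two lemmas are needed.

**Lemma 2.2.** *Let a set $A$ be covered by $Q$ cubes whose volumes sum to $v$. The probability that, for some $u\in\mathbb R^d$, at least $m$ of the points $u-U_i$ lie in $A$ is at most $nQ(Cnv)^{m-1}$, where $C$ does not depend on $A$ or $m$.*

*Proof.* Suppose $u-U_{i_l}\in C_l$ for distinct indices $i_1,\dots,i_m$ and covering cubes $C_1,\dots,C_m$, numbered so that $C_1$ is smallest. Then $U_{i_l}-U_{i_1}\in C_1-C_l$, a cube of volume at most $2^d\operatorname{vol}C_l$. Given $U_{i_1}$, this has probability at most $\prod_{l\ge2}C\operatorname{vol}C_l$. Sum over the indices and the cubes. ∎

**Lemma 2.3.** *There are constants $\kappa$ and $C$ such that, with probability tending to one,*

$$\sup_{u,u'\in\mathbb R^d,\ |u-u'|\le n^{-\kappa}}|\bar S_n(u)-\bar S_n(u')|\le C\,\Omega(m_n).$$

*Proof.* One may assume $\eta\le H$ in (2.3). Let $K_j(x)$ be the average of $K$ over $B(x,2^{-j})$. It has Lipschitz constant at most $C2^j$, and $\|K_j-K\|_2\le C2^{-jH}$. Put $J=\lceil(8/\eta)\log_2n\rceil$ and $\epsilon_j=1/(nj^2)$, and define

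$$A_J=\{\operatorname{osc}_{2^{-J}}K^s>1/n\},\qquad A_j=\{|K_j-K_{j-1}|>\epsilon_j\}\quad(j>J).$$

For $j>J$, cover $A_j$ by the cubes which meet it in a grid of side $c\epsilon_j2^{-j}$. If $c$ is small, $|K_j-K_{j-1}|>\epsilon_j/2$ throughout these cubes. Their total volume and number therefore satisfy

$$v_j\le Cn^2j^42^{-2Hj},\qquad Q_j\le C(nj^2)^{d+2}2^{(d-2H)j}.$$

Cover $A_J$ in the same way using a grid of side $2^{-J}$. On these cubes $\operatorname{osc}_{2^{1-J}}K^s>1/n$, so $v_J\le Cn2^{-\eta J}$ and $Q_J=2^{dJ}v_J$.

Now group the scales. Let $J_0=J$. Let $J_{k+1}=2J_k$ if $d>2H$, and $J_{k+1}=2^{J_k}$ if $d\le2H$. Then $2^{-J_k}\le\rho_k$. Let $E_k$ be the union of the $A_j$ with $J_k<j\le J_{k+1}$, and adjoin $A_J$ to $E_0$.

Since $n\le2^{\eta J_k/8}$, in both cases $E_k$ is covered by at most $2^{C_1J_k}$ cubes, with $C_1$ independent of $k$ and $n$. Their total volume $v$ is at most $Cn^22^{-\eta J_k}$. For large $n$ the factor $Cnv$ of Lemma 2.2 is thus at most $2^{-\eta J_k/2}$ for every $k$. Fix $m$ with $(m-1)\eta/2\ge C_1+2$. Outside an event of probability at most $\sum_k2^{-J_k}\to0$,

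$$\#\{i:u-U_i\in E_k\}<m\quad\text{for all }u\in\mathbb R^d\text{ and all }k\ge0. \tag{2.9}$$

If $x\notin A_J\cup\dots\cup A_j$, then

$$|K(x)-K_J(x)|\le|K(x)-K_j(x)|+\sum_{J<l\le j}\epsilon_l\le C\omega(2^{-j})+2/n .$$

Consequently $|K(x)-K_J(x)|\le C\omega(\rho_k)+2/n$ if $E_k$ is the first of the sets which contains $x$. For $k=0$ this holds simply because $K$ is bounded. If no $E_k$ contains $x$, the bound is $2/n$. It follows from (2.9) and the monotonicity of $\omega(\rho_k)$ that

$$\sup_u\sum_i|K-K_J|(u-U_i)\le2+Cm\,\Omega(M), \tag{2.10}$$

where $M$ bounds, for all $u$, the number of nonzero terms in the sum.

One can always take $M=n$. If $K$ has compact support, the $U_i$ giving nonzero terms lie within a fixed distance of one another. Given $U_i$, the number of other points within that distance of it is binomial with mean at most $C\lambda$. It exceeds a suitable multiple of $\lambda$ with probability at most $e^{-\lambda}$. As $ne^{-\lambda}\to0$, one can take $M=C\lambda$ with probability tending to one. By monotonicity again, the right side of (2.10) is then at most $C\Omega(m_n)$.

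Finally, take $\kappa=1+8/\eta$ and $|u-u'|\le n^{-\kappa}$. Then

$$\sum_i|K_J(u-U_i)-K_J(u'-U_i)|\le Cn2^Jn^{-\kappa}\le C.$$

By (2.7) and the Cauchy–Schwarz inequality, also $|ES_n(u)-ES_n(u')|\le Cn^{1-\kappa H}\le C$. Together with (2.10), these bounds prove the lemma. ∎

*Step 4. Tightness.* For $j\in\mathbb Z$, let $\pi_j$ round each coordinate toward zero to a multiple of $2^{-j}$. Put $\ell=\lceil\kappa\log_2n\rceil$ and $\tilde W_n=W_n\circ\pi_\ell$. Lemma 2.3 and $\Omega(m_n)=o(N)$ give

$$\sup_{t\in\mathbb R^d}|W_n(t)-\tilde W_n(t)|\to0\quad\text{in probability}. \tag{2.11}$$

Consider $Q$ sums of independent centered variables, each sum having variance at most $\sigma^2$ and terms bounded by $L$. By Bernstein's inequality, their largest absolute value has expectation at most $C(\sigma\sqrt{\log2Q}+L\log2Q)$ (van der Vaart and Wellner (1996), Lemmas 2.2.9 and 2.2.10).

Let $r$ be an integer with $1\le2^r\le n$. For $j\ge-r$ there are at most $C2^{d(r+j)}$ increments $W_n(\pi_jt)-W_n(\pi_{j-1}t)$ with $|t|\le2^r$. For them $\sigma=C2^{-jH}$ and $L=C/N$. Summing over $k<j\le\ell$, where $k\ge-r-1$, gives

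$$E\sup_{|t|\le2^r}|\tilde W_n(t)-W_n(\pi_kt)|\le C\sum_{j>k}2^{-jH}\sqrt{r+j+1}+C\frac{(\log n)^2}N. \tag{2.12}$$

For fixed $r$, the right side vanishes as $n\to\infty$ and then $k\to\infty$. With (2.11) and Steps 1 and 2, this proves $Z_n\xrightarrow{W}Z$. The choice $k=-r-1$, for which $\pi_kt=0$, also yields

$$E\sup_{|t|\le2^r}|\tilde W_n(t)|\le C2^{rH}\qquad(1\le2^r\le n). \tag{2.13}$$

The values of the moments of $K$ were not used in Steps 2–4.

*Step 5. The classes are not empty.* For $\alpha=0$, any smooth compactly supported function with the required moments will do. For $\alpha>0$, put $\zeta=3/(2H)-1>1/2$. Let $g(x)=x\sin(\pi x^{-\zeta})$ on $(0,1]$ and $g=0$ elsewhere. This is a Hölder function.

With $s=h^{1/(\zeta+1)}$, one has $s^{-1}|\Delta_hg(sy)|\le C\min(1+y,y^{-\zeta})$ for $y>0$ and small $h>0$. The substitution $x=sy$ and the Riemann–Lebesgue lemma then give

$$h^{-2H}\|\Delta_hg\|_2^2\to\int_0^\infty y^2[1-\cos(\pi\zeta y^{-\zeta-1})]\,dy\in(0,\infty).$$

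The autocorrelation of $\prod_jg(x_j)$ factorizes, so this product satisfies (2.1) with $V(t)=c\sum_j|t_j|^{2H}$. Adding a smooth compactly supported function adjusts the moments without changing $V$. The result lies in $\mathscr K_0(\alpha,\omega)$ for every $\omega$, with $K^c=0$.

*Step 6. A function with many spikes.* From now on $d\ge2H$. Let $q\ge2$ be a large integer, and for $k\ge1$ put $\tau_k=\rho_{qk}$ and $\sigma_k=\tau_k^{2d+p+1}$. Note that $\tau_{k+1}\le\tau_k^2$.

There are functions $\phi_k:\mathbb R^d\to[0,1]$, equal to one on $B(0,\tau_{k+1})$ and zero off $B(0,\sigma_k)$, with Lipschitz constant at most $1/\tau_{k+1}$, such that

$$\|\Delta_h\phi_k\|_2\le C\sigma_k|h|^H. \tag{2.14}$$

If $d>2H$, take $\phi_k(x)=\min\{1,(2-|x|/\tau_{k+1})_+\}$. Then $\|\Delta_h\phi_k\|_2\le C\tau_{k+1}^{d/2-H}|h|^H$. Since $\tau_{k+1}=\tau_k^{2^q}$, this suffices for large $q$.

If $d=2H$, take the usual logarithmic cutoff

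$$\phi_k(x)=\min\{1,L^{-1}\log_+(\sigma_k/|x|)\},\qquad L=\log(\sigma_k/\tau_{k+1}).$$

Here $\log_2(1/\tau_{k+1})\ge2^{1/\tau_k}$, so $L\ge\sigma_k^{-2}$ for large $q$. If $d=1$, then $\|\Delta_h\phi_k\|_2^2\le L^{-2}\int\log^2|1+h/x|\,dx=C|h|/L^2$. If $d=2$, then $\|\Delta_h\phi_k\|_2^2\le C|h|^2\|\nabla\phi_k\|_2^2\le C|h|^2/L$. This proves (2.14).

Let $R_k=1$ in case (i) and $R_k=1/\tau_k$ in case (ii). Define

$$g_k(x)=\max\{\phi_k(x-z):z\in\tau_k\mathbb Z^d,\ |z|\le R_k\},\qquad G=\sup_{k\ge1}\omega(\tau_{k+1})g_k .$$

There are at most $C\tau_k^{-2d}$ points $z$. Hence, with $C$ independent of $q$ and $k$,

$$\|\Delta_hg_k\|_2\le C\tau_k|h|^H,\qquad \operatorname{vol}\{g_k>0\}\le C\tau_k^{p+1}. \tag{2.15}$$

Thus $\int(1+|x|^p)G<\infty$, and $q$ can be fixed so that $\operatorname{vol}\{G>0\}\le1/2$. Since $\omega(\tau)\min(1,r/\tau)\le\omega(r)$, the function $G$ has modulus $\omega$.

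Moreover, $\|\Delta_hG\|_2\le C\sum_k\|\Delta_hg_k\|_2$, and each term is $O(|h|)$. If $\alpha>0$, (2.15) and dominated convergence give $\|\Delta_hG\|_2=o(|h|^H)$. If $\alpha=0$, (2.15) shows that $G$ has a weak gradient in $L^2$.

Choose a smooth compactly supported $P$ with the same moments as $G$ of orders $0,\dots,p$. For any $K\in\mathscr K_0(\alpha,\omega)$, the kernel

$$K^*=K+G-P$$

then belongs to the class under consideration.

*Step 7. Necessity.* The claim is that, with probability tending to one, there is a point $u_n$ with $|u_n|\le n^{-2}$ and

$$\sum_i[G(u_n-U_i)-G(-U_i)]\ge c\,\Omega(m_n)-C\log n. \tag{2.16}$$

Let $k_0$ be the first $k$ with $\tau_k\le n^{-2}$, so that $k_0=O(\log n)$. By (2.15), with probability tending to one, $g_k(-U_i)=0$ for all $i$ and all $k\ge k_0$. Put

$$\mathcal I=\{i:G(-U_i)=0,\ |U_i|\le R_{k_0}/2\}.$$

An index lies in $\mathcal I$ with probability at least $ca^d$ in case (i), and with probability tending to one in case (ii). So $\#\mathcal I\ge cm_n$ with probability tending to one.

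List the members of $\mathcal I$ as $i_k$, $k_0<k\le k_0+\#\mathcal I$. Starting from $y_{k_0+1}=0$, choose successively

$$y_{k+1}\in U_{i_k}+\tau_k\mathbb Z^d,\qquad |y_{k+1}-y_k|\le\tau_k/2 .$$

The cubes $B(y_k,\tau_k)$ are nested. Let $u_n$ be the last center. Then $|u_n|\le\tau_{k_0+1}$. Also $|y_{k+1}-U_{i_k}|\le R_k$ and $|u_n-y_{k+1}|\le\tau_{k+1}$, so $g_k(u_n-U_{i_k})=1$. The term $i_k$ in (2.16) is therefore at least $\omega(\tau_{k+1})$.

For the remaining terms use $G_0=\max_{k<k_0}\omega(\tau_{k+1})g_k$. This function is at most $G$, agrees with $G$ at every $-U_i$, and has Lipschitz constant at most $C/\tau_{k_0}$. Each remaining term is thus at least $-C\tau_{k_0+1}/\tau_{k_0}\ge-Cn^{-2}$.

By monotonicity, $\sum_{0\le k<\#\mathcal I}\omega(\rho_{qk})\ge c\,\Omega(m_n)$. Omitting the first $k_0+2$ terms costs $O(\log n)$. This proves (2.16).

Let $Z_n^*$ be the process formed with $K^*$, and put $t_n=u_n/\delta$. By (2.6), $|t_n|\le n^{-3/2}$. Since $P$ is Lipschitz, with probability tending to one

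$$Z_n^*(t_n)-Z_n(t_n)\ge c\,\Omega(m_n)/N-o(1). \tag{2.17}$$

If both processes converge weakly to continuous processes vanishing at the origin, the left side tends to zero in probability. Hence $\Omega(m_n)=o(N)$, and Theorem 2.1 is proved. ∎

For $0<\gamma\le1$, let $\omega_\gamma$ interpolate linearly the values $\omega_\gamma(\rho_k)=(k+1)^{-\gamma}$ and be constant on $[1/2,\infty)$. It is a modulus because $\rho_{k+1}\le\rho_k/2$. As $r\to0$,

$$\omega_\gamma(r)\asymp(\log\log1/r)^{-\gamma}\ \ (d+\alpha>2),\qquad 
\omega_\gamma(r)\asymp(\log^*1/r)^{-\gamma}\ \ (d+\alpha=2),$$

where $\log^*x$ is the number of successive logarithms needed to bring $x$ below one. Let $K_{\rm u}=\frac12 1_{[-1,1)}$ be the uniform kernel.

**Corollary 2.4.** *Let $d=\alpha=1$ and $p=2$. There is a continuous compactly supported function $D$ with*

$$\int D=\int xD=0,\qquad \|\Delta_hD\|_2=o(|h|^{1/2}), \tag{2.18}$$

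*such that, for the kernel $K_{\rm u}+D$ and all $f$ and $\{a_n\}$ as in Theorem 2.1, $\sup_{|t|\le1}Z_n(t)\to\infty$ in probability.*

*Proof.* Take $D=G-P$ from case (i) with $\omega=\omega_{1/2}$. The process for $K_{\rm u}$ converges, by Theorem 2.1 with $\omega(r)=r$. For $\omega_{1/2}$ one has $\Omega(\lambda)/N\ge c\sqrt\lambda/N=c\delta^{-1/2}\to\infty$. Apply (2.17). ∎

By (2.18), the limits appearing in Eddy's hypotheses are the same for $K_{\rm u}+D$ as for $K_{\rm u}$. His theorem is therefore false at $\alpha=1$. (His positivity condition on $V_1(\gamma)$ is read here for $\gamma>0$ only, as it must be if the uniform kernel is to be included.) The gap is in the tightness proof, which refers the continuous part of the kernel to the case $\alpha<1$. Continuity does not imply the increment bound used in that case.

## 3. Limit Distribution of the Estimator

Let $\theta_n$ be any estimator such that

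$$f_n(\theta_n)\ge\sup_{t\in\mathbb R^d}f_n(t)-o_P(b_n^2). \tag{3.1}$$

Because Lemma 2.3 is uniform over all of $\mathbb R^d$, no separate condition on the tail of $f$ is needed.

**Theorem 3.1.** *Let $f$ and $\{a_n\}$ be as in Theorem 2.1. Suppose that $\theta$ is the only maximizer of $f$ and that $D^2f(\theta)$ is negative definite. Let $K\in\mathscr K_0(\alpha,\omega)$ with (2.4), or $K\in\mathscr K(\alpha,\omega)$ with (2.5), or let $K$ be as in part (iii). Then $Z$ has almost surely a unique maximizer $M(Z)$, and*

$$(\theta_n-\theta)/b_n\xrightarrow{W}M(Z).$$

*Proof.* Put $v(u)=nEK^2(u-U_1)$, so that $v\le C\lambda$ and $\int v=n\|K\|_2^2$. By averaging, some translate $\Lambda$ of $n^{-\kappa}\mathbb Z^d$ satisfies $\sum_{u\in\Lambda}v(u)\le Cn^{1+\kappa d}$. For each integer $l\ge1$, Rosenthal's inequality for bounded summands gives $E\bar S_n(u)^{2l}\le C_l(v(u)^l+v(u))$. Hence

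$$E\sum_{u\in\Lambda}(\bar S_n(u)/\lambda)^{2l}\le C_l'\,n^{1+\kappa d}\lambda^{-l-1},$$

which tends to zero for large $l$ by (2.6). With Lemma 2.3 and Step 1, this shows that $\sup|f_n-f|\to0$ in probability. Since $f$ is uniformly continuous and integrable, it vanishes at infinity. Therefore $\theta_n\to\theta$ in probability.

By (2.8), $EZ_n(t)\le C|t|-c|t|^2$ when $|bt|$ is below a fixed small constant and $n$ is large. Put $t_n=(\theta_n-\theta)/b$. By (3.1) and (2.11), there is an event of probability tending to one on which

$$|t_n|\le n/2,\qquad \tilde W_n(t_n)\ge c|t_n|^2-C|t_n|-2 .$$

By (2.13) and Markov's inequality, the part of this event where $2^{r-1}<|t_n|\le2^r$ has probability at most $C2^{r(H-2)}$ for large $r$. These bounds are summable, so $\{t_n\}$ is tight.

Self-similarity gives $E\sup_{|t|\le R}|Y(t)|=CR^H$. By the Borel–Cantelli lemma $Y(t)=o(|t|^2)$ at infinity, so $Z$ attains its maximum. A continuous Gaussian process on $\mathbb R^d$ whose increments between distinct points have positive variance has almost surely at most one maximizer (Kim and Pollard (1990), Lemma 2.6). Weak convergence on cubes, tightness of the approximate maximizers, and uniqueness for the continuous limit together imply the assertion (van der Vaart and Wellner (1996), Theorem 3.2.2). ∎

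Eddy (1982, Sect. 3) states that every kernel satisfying his conditions with $\alpha=1$ leads to Chernoff's distribution. Without a continuity condition, even the rate can be wrong.

**Theorem 3.2.** *Let $d=\alpha=1$ and $p=2$, and fix $f$ and $\{a_n\}$ as in Theorem 3.1. There is a continuous compactly supported $D$ satisfying (2.18) such that, for the kernel $K_{\rm u}+D$, every estimator (3.1) has $|\theta_n-\theta|/b_n\to\infty$ in probability along a subsequence.*

*Proof.* Write $S_n^L(u)=\sum_iL(u-U_i)$. Suppose first that $L-K_{\rm u}$ is Lipschitz with compact support, that $\int L>0$, and that $u_0=\int xL/\int L\ne0$. Uniformly for bounded $u$,

$$E[S_n^L(u)-S_n^L(0)]=\lambda a^2\Big\{\tfrac12f''(\theta)(u^2-2uu_0)\int L+o(1)\Big\}.$$

At $u=u_0$ the leading term is positive, and the variance is $O(\lambda)=o(\lambda^2a^4)$. For $|u|\le T\delta$ the centered difference is uniformly $O_P(N)$, by (2.11) and (2.13). Also $N=o(\lambda a^2)$. For each fixed $T$, therefore, with probability tending to one,

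$$S_n^L(u_0)\ge\sup_{|u|\le T\delta}S_n^L(u)+TN. \tag{3.2}$$

Fix a smooth $\psi\not\equiv0$ with $0\le\psi\le1$ and support in $[0,1/2]$. Starting from $L_0=K_{\rm u}$ and $n_0=1$, define $L_j=L_{j-1}+D_j$ and $n_j$ as follows. Put $w=2^{-j}/n_{j-1}$ and $L=L_{j-1}+w\psi$. Choose $n=n_j>n_{j-1}$ so that (3.2), with $T=j$, has probability greater than $1-1/j$. With the functions $g_k$ of case (i), set

$$D_j=w\psi\max(g_{k+1},\dots,g_{k+n})-P_j .$$

Here $P_j$ is a linear combination of two fixed smooth functions supported in $[-1,1]$, chosen so that $\int D_j=\int xD_j=0$.

Let $k\to\infty$ with $n$ fixed. By (2.15), $\|P_j\|_\infty\to0$ and $\sup_h|h|^{-1/2}\|\Delta_hD_j\|_2\to0$. In particular $S_n^{L_j}\le S_n^L+o(1)$ uniformly.

Start the nested cubes of Step 7 at $u_0$. They give a point $u$ within $\tau_{k+1}$ of $u_0$ such that the maximum in $D_j$ equals one at $u-U_i$ whenever $|u_0-U_i|\le3/4$. For the other indices $\psi(u-U_i)=0$. Thus $S_n^{L_j}(u)=S_n^L(u)+o(1)$. This tends to $S_n^L(u_0)$ almost surely, since $S_n^L$ is almost surely continuous at $u_0$.

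Consequently $k$ can be fixed so that $\|D_j\|_\infty\le2w$, $\|\Delta_hD_j\|_2\le2^{-j}|h|^{1/2}$ for all $h$, and, with probability greater than $1-2/j$,

$$\sup_uS_n^{L_j}(u)\ge\sup_{|u|\le j\delta}S_n^{L_j}(u)+jN-1 .$$

Put $D=\sum_jD_j$. The series converges uniformly. Each term is Lipschitz, so (2.18) follows by dominated convergence. The terms after the $j$th change $S_{n_j}$ by at most one. Thus, for $n=n_j$ and with probability greater than $1-2/j$,

$$\sup_tf_n(t)\ge\sup_{|t-\theta|\le jb}f_n(t)+(j-3/N)b^2 .$$

By (3.1), $|\theta_{n_j}-\theta|>jb_{n_j}$ with probability tending to one. ∎

Now let $d=1$, and let $B_H$ be two-sided standard fractional Brownian motion. Let $\xi$ be the maximizer of $B_H(t)-t^2$. Stationarity of increments and self-similarity show that, in Theorem 3.1, $M(Z)$ has the law of

$$-\frac{\beta\mu}{f''(\theta)}+\Big(\frac{4f(\theta)V(1)}{f''(\theta)^2}\Big)^{1/(2+\alpha)}\xi .$$

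The order $x^{2+\alpha}$ of $-\log\Pr\{\xi>x\}$ is known from work on Burgers turbulence (Molchan (1997), Ryan (1998)). Eddy's heuristic gives this order with the constant $8/(2-\alpha)^2$. The correct constant is as follows.

**Theorem 3.3.** *For $0<\alpha<1$, $\ \lim_{x\to\infty}x^{-2-\alpha}\log\Pr\{\xi>x\}=-I_\alpha$, where*

$$I_\alpha=\frac{8\cos(\pi\alpha/2)\,\Gamma(\frac{1+\alpha}2)}{\sqrt\pi\,(1-\alpha^2)(4-\alpha^2)\,\Gamma(1+\frac\alpha2)}\Big(\frac\alpha{1+\alpha}\Big)^\alpha .$$

*Proof.* By scaling, $\Pr\{\xi>x\}$ is the probability that $\epsilon B_H(t)-t^2$ has its maximum in $(1,\infty)$, where $\epsilon^{-2}=x^{2+\alpha}$.

The cases of degree zero and one of a formula of Pólya and Szegő (1931) for Gegenbauer polynomials give

$$\int_{-1}^1|z-y|^{-\alpha}(1+y)(1-y^2)^{(\alpha-1)/2}dy=\frac{\pi(1+\alpha z)}{\cos(\pi\alpha/2)},\qquad|z|\le1. \tag{3.3}$$

Map $(-1,1)$ onto $(s_0,1)$ by $s=(1+\alpha y)/(1+\alpha)$, where $s_0=(1-\alpha)/(1+\alpha)$. On this interval define

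$$\nu(s)=\frac{4\cos(\pi\alpha/2)}{\pi(2-\alpha)(1-\alpha^2)}\Big(\frac\alpha{1+\alpha}\Big)^{\alpha-1}(1+y)(1-y^2)^{(\alpha-1)/2}.$$

This function increases from $\nu(s_0)=0$. Put

$$\varphi(t)=H(2H-1)\int_{s_0}^1|t-s|^{-\alpha}\nu(s)\,ds,\qquad g(t)=\int_0^t\varphi .$$

By (3.3), $\varphi(t)=2t$ on $[s_0,1]$. A beta integral gives

$$m:=\int_{s_0}^1(1-s^2)\,d\nu(s)=\int_{s_0}^12s\,\nu(s)\,ds=2I_\alpha .$$

Choose $r$ with $1<r(1-\alpha)<2$. Then $\nu\in L^r$, $\nu'\in L^r$ near $s_0$, and $|s|^{-\alpha}$ lies locally in the dual space. Hence $\varphi$ is positive, bounded and continuous, and it is continuously differentiable near $s_0$. It is convex to the left of $s_0$, so there it lies above its tangent at $s_0$. Therefore

$$\varphi(t)\ge2t\qquad(t\le1). \tag{3.4}$$

For $y\ge1$ define the centered Gaussian process

$$T(y)=\int_{s_0}^1[B_H(y)-B_H(ys)]\,d\nu(s).$$

It is well defined and continuous, because $B_H$ is locally Hölder of order $1/2$ and $\int(1-s)^{1/2}d\nu(s)<\infty$. The increments of $B_H$ have covariance density $H(2H-1)|t-s|^{-\alpha}$. Fubini's theorem thus gives

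$$E[B_H(t)T(1)]=g(t),\qquad \operatorname{Var}T(1)=\int_{s_0}^1[g(1)-g(s)]\,d\nu(s)=m .$$

In particular, $g$ has squared Cameron–Martin norm $m$.

For the upper bound, suppose the maximum is at $y>1$. Then $\epsilon[B_H(y)-B_H(ys)]\ge y^2(1-s^2)$ for every $s$, so $T(y)/y^2\ge m/\epsilon$. By self-similarity, the process $T(y)/y^2$, $y\ge1$, has maximal variance $m$, and its expected absolute supremum on $[2^j,2^{j+1}]$ is $C2^{j(H-2)}$. Its expected supremum on $[1,\infty)$ is therefore finite. The Gaussian concentration inequality (Borell (1975)) gives, for small $\epsilon$,

$$\Pr\{\xi>x\}\le\exp\{-(m/\epsilon-C)^2/(2m)\}.$$

For the lower bound, fix $\gamma>1$. By (3.4), $\gamma g(t)-t^2$ is strictly increasing on $(-\infty,t_1]$ for some $t_1>1$. It is also at most $C|t|-t^2$. So there is an $\eta_0>0$ such that, after adding any function in

$$\mathscr A=\{e:|e(t)|\le\eta_0(1+t^2)\text{ for all }t\},$$

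the value at $t_1$ still exceeds the supremum over $t\le1$. As $\mathscr A$ is symmetric, the Cameron–Martin formula and Jensen's inequality give

$$\Pr\{\xi>x\}\ge\Pr\{\epsilon B_H-\gamma g\in\mathscr A\}\ge e^{-\gamma^2m/(2\epsilon^2)}\Pr\{\epsilon B_H\in\mathscr A\}.$$

The last probability tends to one. Let $\epsilon\to0$ and then $\gamma\downarrow1$. ∎

As $\alpha\to0$, $I_\alpha\to2$, the value for the normal limit. As $\alpha\to1$, $I_\alpha\to2/3$, the value found by Groeneboom (1989) for Chernoff's distribution. At $\alpha=1/2$, $I_\alpha\approx0.886$, whereas the heuristic constant is about $3.56$.

## 4. Concluding Remarks

For the moduli $\omega_\gamma$ with $0<\gamma<1$, condition (2.4) becomes

$$(na_n^d)^\gamma b_n^2\to\infty .$$

It fails for every bandwidth sequence satisfying (2.2) if $\gamma\le1/2$, and holds for every such sequence if $\gamma\ge2/(2+\alpha)$. In Chernoff's case, $d=\alpha=1$ with $a_n=n^{-1/8}$, convergence holds for all compactly supported kernels of index one and modulus $(\log^*1/r)^{-\gamma}$ exactly when $\gamma>4/7$. For $\gamma=1$ one has $\Omega(n)=O(\log n)$, so (2.5) always holds and compact support is unnecessary.

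When $\beta>0$, the rate in Theorem 3.1 is $b_n\asymp n^{-p/(d+2+2p+\alpha(p-1))}$. For $d=1$ and $1<\alpha<2$, the limit involves fractional Brownian motion with Hurst index below $1/2$.

The failures described above arise only from extremely short distances. The bound (2.12) does not use (2.3). Hence $Z_n\circ\pi_\ell\xrightarrow{W}Z$ for every kernel of index $\alpha$: on a grid of polynomial mesh, no continuity is required at all.

Conditions (2.4) and (2.5) are sharp for convergence of the process over a whole class of kernels. They do not characterize individual kernels. Theorem 3.2 shows that some condition is needed for $\theta_n$ as well, but the exact threshold for $\theta_n$ alone is not determined here.
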